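# Horizon Reduction Needs the Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy value learning can amplify errors at every backup. When the critic class is only known to contain the optimal critic, its guarantees degrade exponentially with the horizon $H$. Chunked critics offer a remedy: they take fewer and longer backups and, unlike importance sampling, never ask how likely the logged actions were. We show that in stochastic environments this cannot work in the worst case, and we determine what is achievable. Suppose the data are complete trajectories with concentrability $C$, and the behavior probabilities are known up to a factor $\Gamma\le C$. We prove that the minimax number of trajectories needed for a near-optimal policy lies between $\Gamma^{(1-\eta)H}/C$ and $\Gamma^H C^{O(\sqrt H)}$, where $\eta=O(\log\log C/\log C)$. If nothing is known about the behavior policy, the answer is essentially $C^H$, which a learner that sees only single transitions already attains. An exponential lower bound persists even when the chunked critics of every length are realizable and every chunked backup is exactly unbiased.

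## 1 Introduction

A temporal-difference learner fits each value to its own estimate of later values. With off-policy data and function approximation, each such backup can multiply the error, so long tasks are hard. *Horizon reduction* attacks the problem by spanning many steps with one backup (Park et al., 2025).

The classical way to make a long backup valid off-policy is importance sampling, which needs the probabilities of the logged actions. These are rarely available for human or scripted data. A chunked critic avoids them by taking the whole logged action sequence as input (Li, Zhou and Levine, 2025). Li, Park and Levine (2025) identified a condition on the data, *open-loop consistency*, that controls the bias of this backup, and they computed the worst-case bias exactly. Their analysis concerns fixed points with unlimited data. It leaves open the question that motivates chunking: *can multi-step data reduce the compounding of errors without behavior probabilities?*

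We answer this question for all algorithms at once, under the two standard assumptions of offline RL: the critic class contains $Q^\star$, and the data cover every policy. The answer depends on the factor $\Gamma$ up to which the behavior probabilities are known. Each additional step of horizon multiplies the required data by essentially $\Gamma$. The reason is that a behavior policy can respond to parts of the state that no candidate critic distinguishes. To the learner these act as confounders, even though the state is fully observed.

We prove two lower bounds and a matching upper bound. The first lower bound grants everything that chunked Q-learning asks for and still forces exponentially many trajectories (Theorem 1). The second holds at constant concentrability and gives the rate $\Gamma^{(1-\eta)H}$ (Theorem 2). We then give an algorithm that tests one-step critics along action chunks and attains $\Gamma^H$ up to a subexponential factor (Theorem 3).

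## 2 Related Work

**Action chunking and multi-step backups.** Multi-step returns are usually corrected with importance weights (Precup et al., 2000; Munos et al., 2016). Chunked critics drop the weights, and recent variants shorten the executed chunk or combine chunked and one-step critics (Li, Park and Levine, 2025; Song et al., 2026). Proposition 1 of Li, Park and Levine shows that a chunked critic can mistake luck for skill. Our constructions take that example as their starting point. Their example defeats one estimator and is excluded by strong open-loop consistency. Ours defeat every estimator, and Theorem 1 satisfies that condition exactly.

**Offline RL under realizability.** Chen and Jiang (2019) conjectured that realizability and concentrability do not suffice for efficient learning. Xie and Jiang (2021) gave a polynomial bound under stronger coverage, and Foster et al. (2022) proved the conjecture for isolated transitions.

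The closest earlier result is due to Jia et al. (2024). They rule out polynomial sample complexity with trajectory data for policy *evaluation*, at concentrability polynomial in $H$. Their reduction inserts layers that imitate resampling, and Liu et al. (2026) use it under partial coverage. We treat policy *optimization*, allow constant all-policy concentrability, and identify the exponent. Our mechanism is different and relies on the behavior policy being unknown. We borrow from Foster et al. and Jia et al. the device of hiding a label among many states.

Trajectories do suffice when the values of all policies are linearly realizable (Tkachuk et al., 2024). Theorem 1 shows that realizing the values of all open-loop action sequences is not enough.

**Confounding and unknown propensities.** Our parameter $\Gamma$ is modeled on the sensitivity parameters of confounded policy evaluation (Kallus and Zhou, 2020; Namkoong et al., 2020). In that setting values are not identified. Here they are, and the question is how much data is needed. That known propensities can be indispensable in high dimensions goes back to Robins and Ritov (1997).

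## 3 Preliminaries

**Reinforcement learning.** We consider an MDP with steps $t=0,\dots,H-1$, a finite state space in which each state records its step, and a finite action set $\mathcal A$. A kernel $T(r,s'\mid s,a)$ generates the reward and the next state. Rewards are nonnegative and sum to at most $1$ along any path. We write $J(\pi)$ for the expected return, $J^\star$ for its maximum, and $Q^\star,V^\star$ for the optimal values. For a critic $f$, let $V_f(s)=\max_a f(s,a)$. All values vanish at step $H$. The history up to $s_t$ is $\tau_t$.

**Chunked critics.** For a chunk $a_{t:t+h}=(a_t,\dots,a_{t+h-1})$ executed open-loop from $s_t$, define
$$Q^\star(s_t,a_{t:t+h})=\mathbb E\big[r_t+\dots+r_{t+h-1}+V^\star(s_{t+h})\big].$$

**Open-loop consistency.** We call data *exactly open-loop consistent* if, for all $t$ and $h$, the states and rewards in the data given $(s_t,a_{t:t+h})$ have the same law as under open-loop execution of that chunk. This implies the strong condition of Li, Park and Levine (2025) with $\varepsilon_h=0$. It makes every chunked backup unbiased.

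## 4 When can multi-step data shorten the horizon?

We set up the learning problem in Section 4.1 and define $\Gamma$ in Section 4.2. Sections 4.3 and 4.4 give the lower bounds, and Section 4.5 compares them with one-step learning. Table 1 collects the results.

| Knowledge of the behavior policy | Trajectories necessary | Trajectories sufficient |
|---|---|---|
| None | $C^{(1-\eta_C)H-1}$ (Theorem 2) | $C^{H+1}$ (Proposition 1) |
| None, but all chunked critics are realizable | $\frac14\big(C/(12H^2)\big)^{H-2}$ (Theorem 1) | $C^{H+1}$ (Proposition 1) |
| Up to a factor $\Gamma$ | $\Gamma^{(1-\eta_C)H}/C$ (Theorem 2) | $\Gamma^HC^{4\sqrt H+5}$ (Theorem 3) |

**Table 1: Summary of results.** Here $\eta_C\to0$ as $C\to\infty$. Upper bounds omit factors polynomial in $H$, $1/\varepsilon$, $\log C$ and $\log|\mathcal F|$.

### 4.1 Assumptions and notation

The learner receives $n$ independent complete trajectories from a behavior policy $\pi_\beta(a\mid\tau_t)$, which may be non-Markovian. Let $d_t^\pi$ be the law of $(s_t,a_t)$ under a policy $\pi$.

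**Assumption 1 (Coverage).** $d_t^\pi(s,a)\le C\,d_t^{\pi_\beta}(s,a)$ for all $\pi,t,s,a$.

**Assumption 2 (Realizability).** The learner is given a finite class $\mathcal F$ of $[0,1]$-valued one-step critics that contains $Q^\star$.

Applying Assumption 1 to constant policies shows that each action has marginal probability at least $1/C$ at each step. In particular, $|\mathcal A|\le C$.

### 4.2 The spread of the behavior policy

The learner also holds a *behavior model* $\pi_0$, a policy with $\pi_0(a\mid\tau_t)\ge1/C$. A learner with no information uses the uniform policy.

**Definition 1 (Spread).** The behavior policy has spread at most $\Gamma$ if, for every step $t$, action $a$ and pair of feasible histories $\tau_t,\tau_t'$,
$$\frac{\pi_\beta(a\mid\tau_t)}{\pi_0(a\mid\tau_t)}\le\Gamma\,\frac{\pi_\beta(a\mid\tau'_t)}{\pi_0(a\mid\tau'_t)}.$$

We have $\Gamma=1$ if the model is exact. We also have $\Gamma=1$ if the model is uniform and the behavior ignores the history. At the other extreme, Assumption 1 forces a Markov behavior policy to satisfy $\pi_\beta(a\mid s)\ge1/C$ at reachable states. For such a policy and the uniform model, $\Gamma=C$ is no restriction.

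Fix a bound, at least $2$, on $|\mathcal F|$. Let $n^\star(H,C,\Gamma,\varepsilon)$ be the least $n\ge1$ for which some learner returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every instance satisfying these conditions. We place no limit on computation or on the number of states. Taking $\Gamma=\infty$ removes the condition on the spread.

### 4.3 Unbiased chunked critics do not shorten the horizon

We begin with the setting most favorable to action chunking.

**Theorem 1 (Worst case with exact chunked critics).** Let $H\ge3$ and $C\ge24H^2$. There is a family of two-action instances, with Markov behavior and a known binary terminal reward, such that:

1. Assumptions 1 and 2 hold with $|\mathcal F|=2$.
2. The data are exactly open-loop consistent, and an optimal policy is open-loop.
3. For every $h$, the learner is given two functions, one of which is $Q^\star(s_t,a_{t:t+h})$.

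Any learner that finds a $\frac1{30}$-optimal policy with probability at least $3/4$ on all of these instances needs
$$n>\frac14\Big(\frac{C}{12H^2}\Big)^{H-2}\ge 2^{H-4}.$$

The proof is in Appendix A.2. By item 2, the functions in item 3 are the fixed points of chunked Q-learning, and they include the partial critics of decoupled Q-chunking. Thus, at any pair of chunk sizes, these methods suffer no backup bias, no loss of reactivity and no error in representing their fixed points. They still need exponentially many trajectories. With known behavior probabilities, Theorem 3 solves the same instances from $C^{O(\sqrt H)}$ trajectories.

### 4.4 Constant coverage and the dependence on the spread

The next result allows $C$ to be constant and covers every value of the spread. Define
$$\eta_C=\frac{15+3\log\log C}{\log C},\qquad \varepsilon_C=\frac1{25\log^3C}.$$

**Theorem 2 (Worst case under spread $\Gamma$).**

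(a) For all $H$, all $C\ge3$ and all $1<\Gamma\le C$,
$$n^\star(H,C,\Gamma,\varepsilon_C)\ge\Gamma^{(1-\eta_C)H}/C.$$

(b) For all $H$ and all $1<\Gamma\le2$,
$$n^\star(H,12,\Gamma,10^{-4})\ge\Gamma^{H/70}/5.$$

The instances have two actions, two candidate critics, Markov behavior and a uniform behavior model. Their data are exactly open-loop consistent when $\Gamma=C$ in (a) and when $\Gamma=2$ in (b).

The proof is in Appendix A.3. The MDP is a sequence of lotteries whose outcomes no action can influence, which keeps concentrability bounded. The behavior policy senses when a lottery is promising and then favors action 1. In the data, action 1 therefore appears to cause wins.

In one world this appearance is worthless. In the other, a bonus is paid after improbably many wins, and side payments on lost lotteries turn the apparent values into the true ones. The side payments cancel exactly in the data. The two worlds thus differ only on exponentially rare trajectories, although they call for opposite first actions.

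With discounting, the bound limits how fast error can fall with data.

**Corollary 1 (Discounted rates).** Let $C\ge 3$, $\eta_C<1$ and $1<\Gamma\le C$. In $\gamma$-discounted MDPs under the same assumptions, accuracy $\varepsilon\le\varepsilon_C$ requires at least
$$C^{-2}\,(\varepsilon_C/\varepsilon)^{(1-\eta_C)\log\Gamma/\log(1/\gamma)}$$
trajectories in the worst case, even if the trajectories are infinite.

The proof is in Appendix A.4. The exponent of $1/\varepsilon$ grows in proportion to the effective horizon $1/(1-\gamma)$.

### 4.5 Comparing to one-step learning

An exponential upper bound for one-step learning is folklore. The following version has the right base.

**Proposition 1 (One-step learning).** Under Assumptions 1 and 2, there is a learner that uses only the tuples $(s_t,a_t,r_t,s_{t+1})$ and is $\varepsilon$-optimal with probability at least $1-\delta$ once
$$n\ge64H^4\,C^{H+1}\,\varepsilon^{-2}\log(12H^2|\mathcal F|^2/\delta).$$

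The proof is in Appendix A.5. Compare this with Theorem 2 at $\Gamma=C$. Without information about the behavior policy, no use of whole trajectories can replace $H$ in the exponent by less than $(1-\eta_C)H-1$. For a large enough constant $C$ and long horizons, even a one percent reduction is impossible.

## 5 Testing critics along chunks

We now show that the exponent in Theorem 2 can be attained. The TD error of $Q^\star$ has mean zero given any history, so we may test a candidate critic on any subset of trajectories selected by their past. We select those whose recent actions form a given chunk and follow the largest disagreement between two candidates.

Comparing candidates in pairs follows Xie and Jiang (2021), and testing TD errors against weights follows Zanette and Wainwright (2022). The weights below are multi-step importance weights under the model $\pi_0$, kept separate for each chunk. With a uniform model they reduce to indicators.

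> **Algorithm 1: Chunk-tested critic selection**
>
> **Given:** $n$ trajectories, $\mathcal F$, $\pi_0$, and a chunk size $h\in\{0,\dots,H\}$.
>
> **1. Tests.** For each $f,f'\in\mathcal F$, set $g=f-f'$ and $c_g(s)=\arg\max_a|g(s,a)|$, breaking ties in a fixed order. At step $t$, use the weight $w\equiv1$. For every start $t_0$ with $\max(0,t-h+1)\le t_0\le t$ and every chunk $(\alpha_{t_0},\dots,\alpha_t)$, also use
> $$w=\prod_{j=t_0}^{t}\frac{\mathbb 1\{a_j=\alpha_j=c_g(s_j)\}}{\pi_0(a_j\mid\tau_j)}.$$
>
> **2. Scores.** With $\psi=w\,g(s_t,a_t)$, sums taken over trajectories, and $0/0=0$, let
> $$\mathrm{score}(f)=\max_{f',t,w}\frac{\big|\sum\psi\cdot\big(r_t+V_f(s_{t+1})-f(s_t,a_t)\big)\big|}{\sqrt{\sum\psi^2}}.$$
>
> **3. Policy extraction.** Return the greedy policy $\hat\pi$ of a critic $\hat f$ with the lowest score.

The algorithm needs neither $C$ nor $\Gamma$. As in decoupled Q-chunking, long chunks are used only to learn values, and the policy acts one step at a time.

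**Theorem 3 (Sample complexity of chunk testing).** Suppose Assumptions 1 and 2 hold and the spread is at most $\Gamma\le C$. For $h\ge1$, Algorithm 1 is $\varepsilon$-optimal with probability at least $1-\delta$ once
$$n\ge64H^4\;\Gamma^H\,C^{4h+H/h+1}\,\frac{\iota}{\varepsilon^{2}},\qquad\iota=\log\frac{12H^2|\mathcal A|^h|\mathcal F|^2}{\delta}.$$
For $h=\lceil\sqrt H/2\rceil$, the power of $C$ is at most $4\sqrt H+5$.

The proof is in Appendix A.5. The factor $C^{H/h}$ is the cost of bootstrapping, and $C^{4h}$ is the cost of observing chunks. The chunk size trades one against the other. It has no effect on $\Gamma^H$.

Theorems 2 and 3 together give our main conclusion.

**Corollary 2 (The minimax exponent).** For fixed $C\ge3$, $1<\Gamma\le C$ and $\varepsilon\le\varepsilon_C$,
$$(1-\eta_C)\log\Gamma\le\liminf_{H\to\infty}\frac{\log n^\star}{H}\le\limsup_{H\to\infty}\frac{\log n^\star}{H}\le\log\Gamma.$$
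If instead $\Gamma>1$ is fixed, $C=H^c$ for a constant $c>0$, and $\varepsilon=\varepsilon_C$, then
$$n^\star=\Gamma^{(1+o(1))H}.$$

## 6 Discussion

Removing the bias of a multi-step backup does not by itself stop errors from compounding. Open-loop consistency governs the bias. The compounding is governed, in the worst case, by how well the behavior probabilities are known. This gives a reason to log those probabilities, or to model them accurately, even for methods designed to do without them.

Our results do not conflict with the success of chunking on nearly deterministic benchmarks. With deterministic transitions and rewards, Bellman residual minimization is already efficient under Assumptions 1 and 2 (Chen and Jiang, 2019; Foster et al., 2022). Our instances are stochastic and have exponentially many states.

Some gaps remain. At fixed $C$ we determine the exponent only up to the factor $1-\eta_C$, which approaches $1$ slowly. Theorem 1 needs $C$ of order at least $H^2$, while Theorem 2 supplies only one-step critics. Finally, the spread is a worst-case quantity, and an average-case version would better describe learned behavior models.

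## References

- J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.
- N. Kallus and A. Zhou. Confounding-robust policy evaluation in infinite-horizon reinforcement learning. NeurIPS, 2020.
- Q. Li, S. Park and S. Levine. Decoupled Q-chunking. arXiv:2512.10926, 2025.
- Q. Li, Z. Zhou and S. Levine. Reinforcement learning with action chunking. NeurIPS, 2025.
- H. Liu, B. Snyder and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
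- R. Munos, T. Stepleton, A. Harutyunyan and M. Bellemare. Safe and efficient off-policy reinforcement learning. NeurIPS, 2016.
- H. Namkoong, R. Keramati, S. Yadlowsky and E. Brunskill. Off-policy policy evaluation for sequential decisions under unobserved confounding. NeurIPS, 2020.
- S. Park, K. Frans, D. Mann, B. Eysenbach, A. Kumar and S. Levine. Horizon reduction makes RL scalable. NeurIPS, 2025.
- D. Precup, R. Sutton and S. Singh. Eligibility traces for off-policy policy evaluation. ICML, 2000.
- J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Statistics in Medicine, 1997.
- G. Song, K. Park and Y. Lee. Chunk-guided Q-learning. arXiv:2603.13971, 2026.
- V. Tkachuk, G. Weisz and C. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. NeurIPS, 2024.
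- T. Xie and N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.
- A. Zanette and M. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. NeurIPS, 2022.

## A Proofs of main results

### A.1 Utility lemmata

**Lemma 1 (Hiding a label).** Let $z$ be a random label with finite range. For $\theta\in\{0,1\}$ and each $z$, let $\mathcal M_{\theta,z}$ be an MDP with actions $\{0,1\}$. Suppose these MDPs share their state space and initial state $s_0$. Let $\beta_z$ be a Markov policy, and assume:

1. The optimal critic $f_\theta$ of $\mathcal M_{\theta,z}$ does not depend on $z$, and $f_\theta(s_0,\theta)-f_\theta(s_0,1-\theta)>2\varepsilon$.
2. The policy $\beta_z$ satisfies Assumption 1 in $\mathcal M_{\theta,z}$.
3. If $P_\theta$ is the law of a trajectory obtained by drawing $z$ and running $\beta_z$ in $\mathcal M_{\theta,z}$, then $D_{\rm TV}(P_0,P_1)\le\xi$.

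Then for $n\le1/(4\xi)$, every learner fails to be $\varepsilon$-optimal with probability more than $1/4$ on one of the instances built below. All of them satisfy Assumptions 1 and 2 with $|\mathcal F|=2$.

*Proof.* Take $4n^2$ seeds and a table $Z$ that assigns a label to each seed. An episode draws a uniform seed $\omega$, keeps it as part of the observed state, and runs $\mathcal M_{\theta,Z(\omega)}$. The behavior policy is $\beta_{Z(\omega)}$. The class is $\{f_0,f_1\}$, where both functions ignore the seed. Both assumptions hold seed by seed, for every table. The learner may know everything except $\theta$ and $Z$.

Draw the entries of $Z$ independently from the law of $z$. The $n$ observed seeds are distinct with probability at least $7/8$. Given distinct seeds, the trajectories are independent with law $P_\theta$. The two laws of the dataset are therefore within total variation $n\xi+1/8\le3/8$.

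By condition 1, an $\varepsilon$-optimal policy must begin with action $\theta$ with probability above $1/2$, averaged over seeds. No policy does so for both values of $\theta$. The two success probabilities thus sum to at most $11/8$, so one is below $3/4$. The same then holds for some fixed table. ∎

Suppose the probabilities of $\beta_z$ are determined by $z$, the step and the earlier actions. Since the state contains the seed, future actions are then independent of future transition noise given the state. In that case the data are exactly open-loop consistent.

For the next lemma, replace each factor $1/\pi_0$ in Algorithm 1 by $1/(C\pi_0)$. This changes no score and puts every weight in $[0,1]$.

**Lemma 2 (Weighted error propagation).** Let $g=\hat f-Q^\star$, $\bar g(s)=\max_a|g(s,a)|$ and $\zeta=4\sqrt{\iota/n}$, with $\iota$ as in Theorem 3. With probability at least $1-\delta$, every step $t$ and every weight $w$ of the pair $(\hat f,Q^\star)$ satisfy
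$$\sqrt{\mathbb E[w\,g(s_t,a_t)^2]}\le\sqrt{\mathbb E[w\,\bar g(s_{t+1})^2]}+\zeta,\tag{1}$$
where $\mathbb E$ is over a fresh behavior trajectory.

*Proof.* There are at most $2H^2|\mathcal A|^h|\mathcal F|^2$ tuples $(f,f',t,w)$. Fix one, and condition on all trajectories up to $a_t$. The TD errors of $Q^\star$ at step $t$ are then independent and centered, and each lies in an interval of length $1$. By Hoeffding's inequality, their normalized weighted sum in step 2 exceeds $\sqrt{\iota/2}$ with probability at most $2e^{-\iota}$.

Next, let $\bar X$ be the average of $n$ independent copies of a variable $X\in[0,1]$. Each tail of $\bar X$ at a level $x$ is at most $\exp(-n\,\mathrm{kl}(x\|\mathbb EX))$ (Hoeffding, 1963). Since $\mathrm{kl}(x\|y)\ge(\sqrt x-\sqrt y)^2$,
$$\big|\sqrt{\bar X}-\sqrt{\mathbb EX}\big|\le\sqrt{\iota/n}\tag{2}$$
except with probability $2e^{-\iota}$. For each tuple, apply this to the two variables in (1) formed from $f-f'$. By a union bound, all of these events hold with probability at least $1-\delta$.

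On these events, $\mathrm{score}(\hat f)\le\mathrm{score}(Q^\star)\le\sqrt{\iota/2}$. The pairs $(\hat f,Q^\star)$ and $(Q^\star,\hat f)$ have the same tests up to sign. The two TD errors differ by $u(s_{t+1})-g(s_t,a_t)$, where $u=V_{\hat f}-V^\star$ satisfies $|u|\le\bar g$. Hence
$$\sum wg^2\le\sum wg\,u(s_{t+1})+\sqrt{2\iota\sum w^2g^2}.$$
Cauchy–Schwarz and $w^2\le w$ give
$$\sqrt{\textstyle\sum wg^2}\le\sqrt{\textstyle\sum w\,\bar g(s_{t+1})^2}+\sqrt{2\iota}.$$
Divide by $\sqrt n$ and apply (2) twice. Since $2+\sqrt2\le4$, this proves (1). ∎

### A.2 Proof of Theorem 1

**Step 1: The MDP.** Set
$$\sigma=1-\tfrac1H,\qquad p=\tfrac{8H}{C},\qquad \varrho=1-2^{-1/(H-1)},\qquad v_t=\tfrac{2\theta-1}{2}\Big(\tfrac{H-1}{H+1}\Big)^{H-1-t}.$$
Then $p\le1/H$ and $\varrho\ge1/(2H)$. Define $q$ by
$$(1-q)p=q\sigma/H,\tag{3}$$
so that $q\le pH/\sigma\le12H^2/C$. The label marks each step $1,\dots,H-1$ independently as *hot*, with probability $q$, or *cold*.

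After the initial step there are four states per step: live $L$, reserve $R$, goal $G$ and failed $X$. The only reward is $1$, paid for arriving in $G$ at step $H$. At $s_0$, action 1 leads to $L$ and action 0 leads to $R$. At steps $t\ge1$:

- $X$ is absorbing.
- From $R$, either action leads to $G$ with probability $\varrho$ and to $R$ otherwise.
- From $G$, action 1 leads to $G$. From $G$ or $L$, action 0 leads to $X$.
- From $L$, if the step is cold or $t=H-1$, action 1 leads to $G$ with probability $\frac12+v_t$ and to $X$ otherwise.
- From $L$, if the step is hot and $t\le H-2$, action 1 leads to $L$ with probability $\sigma$, to $G$ with probability $(\frac12-v_t)/H$, and to $X$ otherwise.

The behavior policy is uniform at $s_0$. Afterwards, in every state, it plays action 1 with probability $\sigma$ on hot steps and $p$ on cold steps. The data are therefore exactly open-loop consistent.

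**Step 2: Values.** Action 1 is optimal at every step $t\ge1$. The identity $\sigma v_{t+1}-v_t/H=v_t$ shows by backward induction that $L$ has value $\frac12+v_t$ for every label. The values of $R,G,X$ depend on neither $\theta$ nor the label, and $R$ has value $\frac12$ at step 1. The optimal first action is thus $\theta$, with advantage
$$|v_1|=\tfrac12\big(1+\tfrac2{H-1}\big)^{-(H-2)}>\tfrac1{2e^2}>\tfrac1{15}.$$

A chunk started in $L$ has value $\frac12+v_t$ if it consists of ones and value $0$ otherwise. A chunk started in $R$, $G$ or $X$ never visits $L$. A chunk started at $s_0$ reduces to one of these cases. So, for each $\theta$, no chunked critic depends on the label. This proves item 3.

**Step 3: Coverage.** Fix $\theta$ and the label. Under the behavior policy, $R$ has probability at least $1/4$ at each step $t\ge1$. The states $G$ and $X$ are unreachable at step 1. At later steps, $G$ has probability at least $\varrho/4\ge1/(8H)$, and $X$ has probability at least $1/(2H)$.

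The state $L$ is reachable at step $t$ only if steps $1,\dots,t-1$ are hot. In that case any policy reaches it with probability at most $\sigma^{t-1}$, and the behavior policy does so with probability $\frac12\sigma^{2(t-1)}$. The ratio is at most $2e$.

All state ratios are thus at most $8H$. Every action has probability at least $p$, so the concentrability is at most $8H/p=C$.

**Step 4: Indistinguishability.** Each mark affects only its own step, so averaging over the label gives a Markov chain. From $L$ at a step $t\le H-2$, the probability of playing 1 and moving to $G$ is
$$(1-q)p\big(\tfrac12+v_t\big)+\tfrac{q\sigma}{H}\big(\tfrac12-v_t\big).$$
By (3), this does not depend on $\theta$. The same holds for moving to $X$. The two chains therefore differ only from $L$ at step $H-1$, which is reached with probability at most $q^{H-2}$. Lemma 1 with $\xi=(12H^2/C)^{H-2}$ and $\varepsilon=1/30$ completes the proof. ∎

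### A.3 Proof of Theorem 2

The construction has parameters $k\in\mathbb N$, $M\ge2$ and $q,\alpha\in(0,1)$, chosen in Step 7. Let $N=\lfloor(H-1)/k\rfloor$, and assume $N\ge1$ for now.

**Step 1: Transitions and behavior.** At $s_0$, action 0 leads to an absorbing sink. Action 1 starts $N$ rounds of $k$ steps each, after which the episode enters the sink. The label consists of independent $\mathrm{Bernoulli}(q)$ bits $z_0,\dots,z_{N-1}$, one per round.

A state records the round $i$, the step $j\in\{0,\dots,k-1\}$ within the round, the number $x$ of rounds won, and whether the round is *open* or *closed*. Every round starts open. Define
$$e_j(1)=0,\quad e_j(0)=1-\Gamma^{-2}\quad(j<k-1),\qquad e_{k-1}(0)=e_{k-1}(1)=1,$$
and let $b_j=e_j(0)/M$. In an open state, action $a$ loses the round with probability
$$\ell_j(z_i,a)=b_j+(1-b_j)(1-z_i)\,e_j(a).$$
A lost round is closed for its remaining steps. A round that survives all $k$ steps is won, and $x$ increases by one.

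In open states the behavior policy plays $a=z_i$ with probability $\Gamma/(1+\Gamma)$. Elsewhere it is uniform. Its spread is at most $\Gamma$. When $k=1$ there are no closed states, so the data are exactly open-loop consistent.

**Step 2: What the data reveal about a round.** Suppose the round is open at step $j$. We claim that the posterior odds of $z_i=1$ equal
$$o_j=\Gamma^j\,\frac{q}{1-q},$$
whatever the earlier actions were. This holds for $j=0$. For $j<k-1$, observing action 1 multiplies the odds by $\Gamma$, and survival then leaves them unchanged. Observing action 0 multiplies them by $\Gamma^{-1}$, and survival then multiplies them by $\Gamma^2$. The claim follows by induction.

Let $\bar\ell_j(a)$ be the posterior mean of $\ell_j(z_i,a)$ after observing action $a$, that is, under the odds $o_j\Gamma^{2a-1}$. Then $\bar\ell_j(1)\le\bar\ell_j(0)$. Set
$$\lambda_j=\prod_{j'=j}^{k-1}\big(1-\bar\ell_{j'}(1)\big),\qquad\lambda_k=1.$$
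The number $\lambda=\lambda_0$ is the apparent chance of winning a round by always playing 1. Since $1-\Gamma^{-2}\le2\log\Gamma$,
$$\lambda=\frac{o_k}{1+o_k}\prod_j(1-b_j)\ \ge\ \frac{o_k}{1+o_k}\Big(1-\frac{1+2(k-1)\log\Gamma}{M}\Big).\tag{4}$$

**Step 3: Rewards.** Let $B(x)=(x-\alpha N)_+$, and define
$$W_i(x)=\mathbb E\,B\big(x+\mathrm{Bin}(N-i,\lambda)\big),\qquad U_i(x)=W_i(x)-B(x),$$
$$\Delta_i(x)=W_{i+1}(x+1)-W_{i+1}(x).$$
Then $\Delta_i\in[0,1]$, $U_N=0$ and $U_i=U_{i+1}+\lambda\Delta_i$.

Each round pays once, at the moment it is won or lost. The payment is $1/N$ times a Bernoulli variable with mean $\frac12+\frac{\theta m}{2M}$, where
$$m=\begin{cases}B(x+1)-B(x)&\text{on a win},\\[3pt]\lambda_{j+1}\Delta_i(x)\Big(1-\dfrac{\bar\ell_j(a)}{\ell_j(z_i,a)}\Big)&\text{on a loss at step }j.\end{cases}$$
Since $\ell_j\ge b_j$ and $\bar\ell_j\le b_j+e_j(0)=(1+M)b_j$, we have $|m|\le M$. The Bernoulli mean is therefore valid.

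Let $D=U_0(0)/(2MN)\le1/(2M)$. Action 0 at $s_0$ pays $(1+D)/2$. There are no other rewards, so returns lie in $[0,1]$.

**Step 4: Values.** We claim that for every label the optimal critic is
$$f_\theta(\text{closed},a)=\frac{N-i-1}{2N}+\theta\,\frac{U_{i+1}(x)}{2MN},$$
$$f_\theta(\text{open},a)=\frac{N-i}{2N}+\theta\,\frac{U_{i+1}(x)+(1-\bar\ell_j(a))\lambda_{j+1}\Delta_i(x)}{2MN}.$$
In an open state, action 1 attains the maximum and makes the last numerator $U_{i+1}(x)+\lambda_j\Delta_i(x)$. At $j=0$ this equals $U_i(x)$.

We verify the Bellman equation. The terms without $\theta$ count one payment of mean $1/(2N)$ for each unresolved round. Closed states are immediate. For an open state, consider the coefficient of $\theta/(2MN)$ in the mean reward plus the next value.

- A loss contributes $m+U_{i+1}(x)$.
- Survival contributes $U_{i+1}(x)+\lambda_{j+1}\Delta_i(x)$. This includes a win, because $B(x+1)-B(x)+U_{i+1}(x+1)=U_{i+1}(x)+\Delta_i(x)$.

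Writing $\ell=\ell_j(z_i,a)$, the expectation is
$$U_{i+1}(x)+\lambda_{j+1}\Delta_i(x)\big[(\ell-\bar\ell_j(a))+(1-\ell)\big].$$
The dependence on the label cancels, and the claim follows.

Action 1 at $s_0$ has value $\frac12+\theta D$. Jensen's inequality gives $U_0(0)\ge(\lambda-\alpha)N$. So the optimal first action is $\theta$, with advantage
$$\frac D2\ge\frac{\lambda-\alpha}{4M}.\tag{5}$$

**Step 5: Coverage.** Fix the label. Round $i$ is won with probability $z_i\prod_j(1-b_j)$, regardless of the policy and the past. Given the first action 1, the law of $x$ at the start of each round is therefore the same for all policies.

If $z_i=1$, the probability of being open at step $j$ is also the same for all policies. Suppose $z_i=0$, and write $S=\prod_{j'<j}(1-b_{j'})$ and $y=\Gamma^{-j}$. Under any policy, the probability of being open lies in $[Sy^2,S]$. Under the behavior policy it equals $Sy$, because
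$$\frac1{1+\Gamma}+\frac{\Gamma}{1+\Gamma}\,\Gamma^{-2}=\frac1\Gamma.$$
The ratio for open states is thus at most $\Gamma^{k-1}$. For closed states, which have $j\ge1$, it is at most
$$\frac{1-Sy^2}{1-Sy}\le\frac{1-S^2y^2}{1-Sy}\le2.$$

The first action contributes a factor $2$, and the current action contributes at most $1+\Gamma$. The sink has probability at least $1/2$ in the data. The concentrability is therefore at most
$$2(1+\Gamma)\max(2,\Gamma^{k-1})\le8\Gamma^k.\tag{6}$$

**Step 6: Indistinguishability.** Given the label, the probability of a trajectory factors over rounds, and the factor of round $i$ involves only $z_i$. We may therefore average each factor separately.

Consider a round lost at step $j$ under action $a$. The later actions in that round are uniform and do not depend on $z_i$. By Step 2, the part of the averaged factor that involves $\theta$ is proportional to the posterior mean of
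$$\ell_j(z_i,a)\,m=\lambda_{j+1}\Delta_i(x)\big(\ell_j(z_i,a)-\bar\ell_j(a)\big),$$
which is zero. A won round involves $\theta$ only if $x+1>\alpha N$.

Hence $P_0$ and $P_1$ agree on every trajectory with at most $\alpha N$ wins. A round can be won only if $z_i=1$, so
$$D_{\rm TV}(P_0,P_1)\le\Pr\big[\mathrm{Bin}(N,q)>\alpha N\big].\tag{7}$$

**Step 7: Parameters.**

*Part (a).* We may assume $\eta_C<1$, since the claim is otherwise trivial. This forces $\log C>21$.

First suppose $\Gamma\le C/8$. Let $k$ be the largest integer with $8\Gamma^k\le C$, and let $K=k\log\Gamma$. Then (6) gives coverage, and
$$7\le\tfrac13\log C\le\tfrac12\log(C/8)\le K\le\log(C/8).$$
If $N=0$, then $H\le k$, so $\Gamma^H\le C$ and there is nothing to prove. Otherwise set
$$\frac q{1-q}=Ke^{-K},\qquad M=3K^2,\qquad\alpha=1-\frac3K.$$
Then $o_k=K$, and (4) gives $\lambda\ge1-2/K$. The advantage in (5) is at least $1/(12K^3)>2\varepsilon_C$.

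By a union bound, the right side of (7) is at most $\xi=2^Nq^{\alpha N}$. Let $\eta=(12+3\log\log C)/\log C$. Using $Nk\ge H-k$,
$$\log\frac1\xi\ge N(K-\log K-4)\ge(1-\eta)NK\ge(1-\eta)H\log\Gamma-\log\frac C8.$$
Lemma 1 now gives $n^\star\ge\Gamma^{(1-\eta)H}/C$.

If $C/8<\Gamma\le C$, apply this bound with spread $C/8$, for which $k=1$. Since $\log(C/8)\ge(1-3/\log C)\log\Gamma$ and $\eta+3/\log C=\eta_C$, part (a) follows.

*Part (b).* Let $k$ be the least integer with $\Gamma^k\ge2$. Then $\Gamma^{k-1}<2$ and $\Gamma^k<4$, and the left side of (6) is at most $12$. The case $N=0$ is again trivial.

Take $q=2/5$, $M=50$ and $\alpha=1/2$. Then $o_k\ge4/3$, so (4) gives $\lambda>0.544$. The advantage in (5) exceeds $2\cdot10^{-4}$. By the Chernoff bound, the right side of (7) is at most
$$(4q(1-q))^{N/2}=0.96^{N/2}\le e^{-N/50}.$$
Since $N\ge H\log\Gamma/\log4-1$, Lemma 1 gives $n^\star\ge e^{N/50}/4\ge\Gamma^{H/70}/5$. ∎

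### A.4 Proof of Corollary 1

Take the instances of Theorem 2(a) with horizon
$$H=\Big\lfloor\frac{\log(\varepsilon_C/\varepsilon)}{\log(1/\gamma)}\Big\rfloor.$$
The claim is trivial if $H=0$. Append an absorbing state with zero reward and uniform behavior, and multiply the reward at step $t$ by $\gamma^{H-t}$.

The discounted optimal critic at step $t$ is $\gamma^{H-t}f_\theta$. Coverage and spread are unchanged, and the data carry the same information. Discounted returns are $\gamma^H$ times the original returns, and $\varepsilon\le\gamma^H\varepsilon_C$. So the learner needs at least
$$\Gamma^{(1-\eta_C)H}/C\ge\Gamma^{(1-\eta_C)(H+1)}/C^2$$
trajectories. The claim follows because $H+1>\log(\varepsilon_C/\varepsilon)/\log(1/\gamma)$. ∎

### A.5 Proofs of Proposition 1 and Theorem 3

Work on the event of Lemma 2. Let $E_t=\sqrt{\mathbb E\,\bar g(s_t)^2}$, so that $E_H=0$. Since $\hat\pi$ is greedy for $\hat f$, we have $V^\star(s)-Q^\star(s,\hat\pi(s))\le2\bar g(s)$. Summing these gaps along a trajectory of $\hat\pi$ and applying Assumption 1 gives
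$$J^\star-J(\hat\pi)\le2\sum_t\mathbb E_{\hat\pi}\,\bar g(s_t)\le2\sqrt C\sum_tE_t.\tag{8}$$

**Proof of Proposition 1.** Run Algorithm 1 with $h=0$. Only the weight $w\equiv1$ is used, so single transitions suffice. Apply Assumption 1 to the policy that follows $\pi_\beta$ before step $t$ and then plays $c_g$. Together with (1), this gives
$$E_t\le\sqrt{C\,\mathbb E\,g(s_t,a_t)^2}\le\sqrt C\,(E_{t+1}+\zeta).$$
Hence $E_t\le HC^{H/2}\zeta$. By (8), the suboptimality is at most $8H^2\sqrt{C^{H+1}\iota/n}\le\varepsilon$. ∎

**Proof of Theorem 3.** Let
$$\nu_t(a)=\min_{\tau_t}\frac{\pi_\beta(a\mid\tau_t)}{\pi_0(a\mid\tau_t)},$$
where the minimum is over feasible histories. Some history has $\pi_\beta(a\mid\tau_t)\ge1/C$, so $\nu_t(a)\ge1/(C\Gamma)$. By Definition 1,
$$\frac{\pi_\beta(a\mid\tau_t)}{\nu_t(a)\,\pi_0(a\mid\tau_t)}\in[1,\Gamma].\tag{9}$$

Fix a start $t_0$ and let $t_1=\min(t_0+h,H)$. For $t_0\le t<t_1$, define
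$$\Omega_t=\prod_{j=t_0}^t\frac{\mathbb 1\{a_j=c_g(s_j)\}}{\nu_j(a_j)\,\pi_0(a_j\mid\tau_j)},\qquad\Omega_{t_0-1}=1.$$
The learner does not know $\Omega_t$. However, $\Omega_t=\sum_\alpha\kappa_\alpha w_\alpha$, where $w_\alpha$ is the rescaled weight of chunk $\alpha$ and $\kappa_\alpha=\prod_jC/\nu_j(\alpha_j)$. These coefficients satisfy
$$\sum_\alpha\kappa_\alpha\le(|\mathcal A|C^2\Gamma)^h\le C^{4h}.$$

The lower bound in (9) gives the first inequality below. The second follows by combining the inequalities (1) over chunks with Minkowski's inequality:
$$\sqrt{\mathbb E[\Omega_{t-1}\,\bar g(s_t)^2]}\le\sqrt{\mathbb E[\Omega_t\,g(s_t,a_t)^2]}\le\sqrt{\mathbb E[\Omega_t\,\bar g(s_{t+1})^2]}+C^{2h}\zeta.$$

Let $\pi'$ follow $\pi_\beta$ before $t_0$ and $c_g$ afterwards. The upper bound in (9) and Assumption 1 give
$$\mathbb E[\Omega_{t_1-1}\,\bar g(s_{t_1})^2]\le\Gamma^h\,\mathbb E_{\pi'}\,\bar g(s_{t_1})^2\le C\Gamma^hE_{t_1}^2.$$
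Chaining over $t=t_0,\dots,t_1-1$ yields
$$E_{t_0}\le\sqrt{C\Gamma^h}\,E_{t_1}+(t_1-t_0)\,C^{2h}\zeta.$$

Unroll this recursion from any step $t$. Each additive error is multiplied by at most $H/h$ factors $\sqrt{C\Gamma^h}$, so
$$E_t\le H\,C^{2h}\,\zeta\,\sqrt{C^{H/h}\,\Gamma^H}.$$
Substituting into (8),
$$J^\star-J(\hat\pi)\le8H^2\sqrt{\frac{\Gamma^H\,C^{4h+H/h+1}\,\iota}{n}}\le\varepsilon.$$
Finally, $h=\lceil\sqrt H/2\rceil$ gives $4h+H/h+1\le4\sqrt H+5$. ∎
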